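# Minimum-Power Multicast Routing in Random Planar Networks: The Cost of Pruning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wan, Călinescu and Yi (2004) showed that three multicast heuristics which prune a broadcast tree, P-SPT, P-MST and P-BIP, have linear worst-case ratios. They proposed the heuristics SPF and MIPF instead, and asked how all five perform on average. We study Poisson networks of about $n$ nodes in a square, with path-loss exponent $\kappa\ge2$ and $k=o(n)$ uniformly random destinations. All results hold with high probability. We prove that P-MST has ratio at least $(n/k)^\delta$ for an absolute constant $\delta>0$, and that P-SPT has ratio $\Omega(\min\{\sqrt k,(n/k)^{1/15}\})$ if $k\to\infty$. The first bound comes from a general obstruction. Call a tree $r$-local if its links longer than $r$ border empty half-discs, and if its links deep inside any ellipse lie in a noncrossing forest computed from that ellipse alone by a translation-invariant rule. Pruning any such tree loses a factor $(\min\{k,n/(kr^2)\})^\delta$ whenever this minimum tends to infinity. For arbitrary trees, including that of BIP, we prove only that some destination set forces a ratio of $\Omega(\log n)$. Finally, we show that the minimum power is asymptotic to a constant times the Euclidean Steiner length of the group, and that SPF and MIPF have ratio below $1.22$.

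**Index Terms**—Average-case analysis, first-passage percolation, local algorithms, multicast routing, power control.

## I. INTRODUCTION

A node of an ad hoc wireless network that transmits with power $R^\kappa$ reaches every node within distance $R$. Here $\kappa\ge2$ is the path-loss exponent. A multicast session consists of a source $s$ and a set $D$ of destinations, and it is routed along an arborescence rooted at $s$ that reaches $D$. Give a link $uv$ the weight $\omega(uv)=\|uv\|^\kappa$. Each node pays the largest weight of a link to one of its children, and the power of the arborescence is the sum of these payments. We write opt for the minimum power. The *ratio* of a routing is its power divided by opt.

Wieselthier *et al.* [20] proposed building one broadcast tree and deleting, for each session, the branches that contain no destination. Applied to the shortest-path tree, the minimum spanning tree and the broadcast incremental power tree, this gives P-SPT, P-MST and P-BIP. Wan, Călinescu and Yi [19] found instances on which each has ratio $\Omega(n)$. They also showed that a $\rho$-approximate Steiner tree has ratio at most $12\rho$, and that two greedy heuristics, shortest path first (SPF) and minimum incremental path first (MIPF), have ratio at most 24. A theorem of Ambühl [5] halves these two bounds.

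The instances in [19] are delicate, and that paper ends with two questions: how the heuristics perform on average, and whether they have efficient distributed implementations. We answer the first for four of the five heuristics. We also prove a barrier to pruning locally constructed trees, which bears on the second.

### A. Random Networks

Let $\Pi$ be a Poisson process of intensity one in the plane. The network is $V=\Pi\cap Q$, where $Q=[0,\sqrt n]^2$. The source is the node nearest to a point $o\in Q$ chosen in advance. The set $D$ is a uniformly random $k$-subset of $V$, where $1\le k=k(n)\le n/2$. Broadcast trees are built without knowledge of $D$. Put
$$h=\sqrt{n/k},\qquad S=\{o\}\cup D.$$
Thus $h$ is the typical spacing of the destinations, and $kh=\sqrt{nk}$. The exponent $\kappa$ is fixed, and "w.h.p." means with probability tending to one as $n\to\infty$.

Earlier probabilistic work treats broadcasting on random grids [9], power assignments that connect all nodes [11], and the order of magnitude of multicast energy [14]. Aldous [3] bounds route lengths between nearby points in invariant tree networks. To our knowledge, the ratios of the five heuristics on random networks have not been analyzed.

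We show that the failure of pruning is typical. For $k=o(n)$, P-MST loses a power of $n/k$ w.h.p., and P-SPT loses a power of $\min\{k,n/k\}$ if also $k\to\infty$. For $k=o(n)$, SPF and MIPF are w.h.p. within 22% of optimal, and a minimum-weight Steiner tree has ratio $1+o(1)$. The ability to serve several children with one transmission, called the wireless multicast advantage in [20], therefore saves only a vanishing fraction of the power.

### B. Local Broadcast Trees

One might try to repair P-MST by changing the link costs, or by letting nodes choose parents in the direction of the source. Our main result, Theorem 5, rules out a broad class of such repairs. It applies whenever the tree can be confined, region by region, to a noncrossing forest computed from relative positions in that region, and long links occur only beside empty areas. The rule need not be monotone or invariant under rotations. If it needs a margin of width $r$ at the boundary of the region, then a bounded ratio for groups of size $k\to\infty$ requires $r=\Omega(\sqrt{n/k})$.

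The closest work is by Aizenman and Burchard [1], and by Aizenman, Burchard, Newman and Wilson [2], who proved that branches in scaling limits of the Euclidean minimum spanning tree have dimension greater than one. We borrow their ideas that acyclicity limits crossing probabilities, and that detours at many scales multiply. Our bound for P-MST is a quantitative counterpart of their result.

Their conclusion does not extend to general local trees, whose paths can travel at linear cost in a preferred direction. The new step is to track an ellipse containing everything reachable at a given cost. Its shape adapts to the rule at each scale, and its *area* grows less than quadratically in the cost. Stationarity alone does not force such behavior: Bramson, Zeitouni and Zerner [8] use long-range dependence to construct stationary forests whose subtrees are as short as possible.

Section II estimates path weights in random networks. Section III proves the lower bounds for pruning. Section IV determines the optimum and analyzes the Steiner-based heuristics. Section V summarizes the results and what remains open.

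## II. PATH WEIGHTS IN A RANDOM NETWORK

Positive constants $c,C$ may depend on $\kappa$ and change from line to line. A random quantity is $o(x)$ if its quotient by $x$ tends to zero in probability. We write $B(z,R)$ for the disc with center $z$ and radius $R$.

We will use the following *sampling remark*. Tile the plane by congruent parallelograms of area at least one and diameter at most $\sqrt n$. Suppose each tile is declared bad, without reference to $D$, with probability at most $f$. By the Cauchy–Schwarz inequality, the expected number of nodes in bad tiles is $O(n\sqrt f)$. Hence, if $f\to0$, only $o(k)$ destinations lie in bad tiles.

Let $\tau(u,v)$ be the least weight of a path from $u$ to $v$ through points of $\Pi$. Let $d(u,v)\ge\tau(u,v)$ be the least weight through points of $V$. Howard and Newman [13, Section 2] proved that there is a constant $\mu=\mu(\kappa)>0$ with the following property. For every $\eta>0$ there are $c,C>0$ such that, if $u,v$ are the points of $\Pi$ nearest to two fixed locations at distance $\ell\ge1$, then
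$$\Pr\big(|\tau(u,v)-\mu\ell|>\ell^{1/2+\eta}\big)\le Ce^{-\ell^c}.\tag{1}$$

Call a location $z$ *$R$-regular* if the following hold inside $B(z,100R)$.

1. All $u,v\in\Pi$ satisfy $\big|\tau(u,v)-\mu\|uv\|\big|\le R^{0.51}$.
2. Every open disc of radius $R^{0.001}$ contains a point of $\Pi$.
3. Every unit square contains at most $R^{0.001}$ points of $\Pi$.

*Lemma 1:* A fixed location $z$ is $R$-regular with probability at least $1-Ce^{-R^c}$. If $R$ is large, $z$ is $R$-regular and $B(z,100R)\subseteq Q$, then $d=\tau$ on the nodes of $B(z,10R)$.

*Proof:* Apply (1) with $\eta=0.005$ to all pairs of integer points in $B(z,101R)$ at distance at least $R^{1/4}$. For closer pairs, use the triangle inequality through a third integer point at distance about $3R^{1/4}$. Each $u\in\Pi$ is within distance one of an integer point, and hence within distance two of the point of $\Pi$ nearest to it. A union bound gives condition 1. Conditions 2 and 3 follow from Poisson tail bounds.

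Nodes $u,v\in B(z,10R)$ satisfy $\tau(u,v)\le20\mu R+R^{0.51}$. Suppose a path from $u$ leaves $B(z,50R)$, and let $w$ be its first point outside. If $w\in B(z,100R)$, the path has weight at least $40\mu R-R^{0.51}$. Otherwise it has a link of weight at least $(50R)^2$. In either case it is not a shortest path to $v$. ■

Let $\mathrm{smt}(S)$ and $\mathrm{mst}(S)$ be the lengths of the Euclidean Steiner minimum tree and minimum spanning tree of $S$. Any $j$ points in a square of side $\ell$ have a spanning tree of length $O(\ell\sqrt j)$, so both lengths are $O(kh)$. Let $T^*$ be a minimum-weight Steiner tree for $\{s\}\cup D$ in the network. Let $T_H$ be a minimum spanning tree of $\{s\}\cup D$ in the metric $d$, and let $d(T_H)$ be its weight.

*Lemma 2:* If $k=o(n)$, then
$$\mathrm{opt}\le\omega(T^*)\le\mu\,\mathrm{smt}(S)+o(kh),\qquad d(T_H)\le\mu\,\mathrm{mst}(S)+o(kh).$$
In particular, $\mathrm{opt}=O(kh)$ w.h.p.

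*Proof:* For $x\in Q$, let $\bar x$ be the nearest node. Every moment of $\|x\bar x\|$ is bounded uniformly in $x$ and $n$. We first show that for fixed $x,y\in Q$ and each large constant $R$,
$$\mathbb E\big(d(\bar x,\bar y)-\mu\|xy\|\big)^+\le CR^{-0.49}\|xy\|+CR^\kappa.\tag{2}$$

Project $x$ and $y$ onto the square of points at distance at least $100R$ from the boundary of $Q$. This moves each by $O(R)$ and does not increase their distance. Direct links between the corresponding nearest nodes have expected weight $O(R^\kappa)$.

Cut the projected segment into at most $\|xy\|/R+1$ pieces $pp'$ of length at most $R$. If $p$ is $R$-regular, then $d(\bar p,\bar p')\le\mu\|pp'\|+O(R^{0.51})$. Otherwise use the direct link, whose weight has second moment $O(R^{2\kappa})$. Lemma 1 and the Cauchy–Schwarz inequality give (2).

To apply (2), we need relays independent of $D$. Take independent uniform points $x_1,x_2,\ldots$ in $Q$, and independent Poisson variables $N,N'$ with means $n$ and $(1-\epsilon)n$. Realize $V$ as the first $N$ points and $D$ as the first $k$. Then $V'=\{x_{k+1},\ldots,x_{k+N'}\}$ is a Poisson process independent of $D$, and $V'\subseteq V$ w.h.p. By scaling, (2) holds for $V'$ with $\mu$ replaced by $\mu(1-\epsilon)^{(1-\kappa)/2}$.

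Each of the two Euclidean trees has at most $2k$ segments. Apply (2) to each segment. At an end that is a destination, add the link from it to its nearest point of $V'$. At the end $o$, add the link from $s$ to the point of $V'$ nearest to $o$. On the event $V'\subseteq V$, these links have expected total weight $O(k)$. The lemma follows from Markov's inequality on letting $n\to\infty$, then $R\to\infty$ and $\epsilon\to0$. ■

## III. PRUNING FAILS ON TYPICAL NETWORKS

### A. Shortest-Path Trees

Shortest paths are nearly straight, so only destinations in a narrow strip can share the last part of a route. The passage from (1) to straightness follows [13], [16].

*Theorem 3:* If $k\to\infty$ and $k=o(n)$, then w.h.p. the ratio of P-SPT is at least $c\min\{\sqrt k,(n/k)^{1/15}\}$.

*Proof:* Put $\ell=\min\{h^{17/15},\sqrt n/1000\}$. Call a node $x$ *central* if $B(x,101\ell)\subseteq Q$, $\|xs\|>4\ell$, and the integer point nearest to $x$ is $\ell$-regular. By the law of large numbers and the sampling remark, w.h.p. at least $0.6k$ destinations are central.

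Fix a central node $x$. Since $\kappa\ge2$, the open disc having a shortest-path link as diameter contains no node. By regularity, tree links with an endpoint in $B(x,10\ell)$ therefore have length at most $\ell/10$.

Walk from $x$ toward $s$. Let $v$ be the first node outside $B(x,\ell)$, and $w$ the first outside $B(x,3\ell)$. Let $P_x$ be the path formed by the nodes preceding $v$. Its ends are at least $0.9\ell$ apart, so its weight is at least $\mu\ell/2$.

Suppose $y$ is central and $P_y$ meets $P_x$. Then $\|xy\|\le2\ell$ and $y$ is a descendant of $v$. Thus $d(w,y)=d(w,v)+d(v,y)$, and Lemma 1 gives
$$\|wv\|+\|vy\|-\|wy\|=O(\ell^{0.51}).$$
Write $a=\|wv\|\in[\ell,5\ell]$ and $b=\|vy\|\le4\ell$, and let $\phi$ be the turning angle at $v$. By the law of cosines, the left side is at least $ab(1-\cos\phi)/(a+b)$. The squared distance from $y$ to the line $wv$ is therefore
$$b^2\sin^2\phi\le2b^2(1-\cos\phi)=O(\ell^{1.51}).$$

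So $y$ lies in a rectangle with sides $O(\ell)$ and $O(\ell^{0.755})$, determined by $V$ and $x$. This rectangle contains $O(\ell^{1.756})=o(h^2)$ nodes. Given the network and the event $x\in D$, it contains another destination with probability $o(kh^2/|V|)$, which is $o(1)$ when $|V|\ge n/2$.

Consequently, w.h.p. at least $k/2$ destinations have node-disjoint paths $P_x$. The power is then at least $k\mu\ell/4$. Divide by $\mathrm{opt}=O(kh)$. ■

### B. Local Trees and P-MST

Fix $r\ge1$, possibly depending on $n$. A link $e$ is *deep* in a region $U$ if its distance from the complement of $U$ is at least $r+\|e\|$. Ellipses below include their interiors. Points of $\Pi$ may carry independent, identically distributed random labels.

A *rule* $F$ assigns to every ellipse $U$ a forest $F(U)$ on $\Pi\cap U$ whose links meet only at common endpoints. The forest must be a measurable function of $U$ and the labeled points in $U$, and this function must commute with translations.

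*Definition:* A random spanning tree $T$ of $V$ is *$r$-local* if the following hold.

1. Every link of $T$ longer than $r$ is the diameter of an open half-disc containing no node.
2. The square $Q$ is divided in advance into a bounded number of convex zones, each with a rule $F$. For every ellipse $U$ inside a zone, $F(U)$ contains all links of $T$ that are deep in $U$.

The rules may depend on $n$. Zones allow, for example, a different rule in each of several sectors around $o$. For routing, $T$ is oriented away from $s$. Condition 1 holds for all Delaunay links. Condition 2 does not require $T$ itself to be computed locally, as the first two of these examples show.

- The minimum spanning tree is 1-local. Take $F(U)$ to be the minimum spanning tree of $\Pi\cap U$, and recall that an edge of a minimum spanning tree remains one in every subgraph containing it.
- The Gabriel graph consists of the links whose diametral discs are empty. Give each link $e$ a cost computed from the relative positions and labels of the nodes within distance $r$ of $e$, and break ties by length. The resulting minimum spanning tree is $r$-local. Take $F(U)$ to be the minimum spanning forest of the Gabriel links deep in $U$.
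- A noncrossing tree satisfying condition 1 is $r$-local if the presence of each link $e$ is decided from the relative positions and labels within distance $r+\|e\|$ of $e$. An example is the directed spanning tree [6], which links each node to the nearest node on its left.

Given a rule $F$ and an ellipse $U$, let $G(U)$ consist of the links $e$ between points of $\Pi\cap U$ that pass two tests:

- either $\|e\|\le r$, or $e$ is the diameter of an open half-disc free of $\Pi\cap U$;
- $e\in F(W)$ for every ellipse $W\subseteq U$ in which $e$ is deep.

The graph $G(U)$ depends only on the labeled points in $U$. (Probabilities are completed, so quantifying over $W$ causes no measurability problem.) We use two properties of it.

**(G1)** If $U\subseteq U'$, every link of $G(U')$ with both ends in $U$ belongs to $G(U)$.

**(G2)** Let $b\ge r$, and suppose $U$ contains no open disc of radius $b/4$ free of $\Pi$. If a link of $G(U)$ passes through a point $x$ with $B(x,b)\subseteq U$, its length is at most $b$.

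The first is immediate. For the second, a longer link has a subsegment of length $b$ containing $x$. One half-disc on this subsegment is empty, lies in $B(x,b)$, and contains a disc of radius $b/4$. The same argument applies to links of $T$ when $U\subseteq Q$.

A *curve* in a graph is a connected portion of a simple path. It may begin or end inside a link, whose weight is then counted in proportion to the length used. Let $K$ be an ellipse centered at the origin. A location $z$ is *$(K,t)$-good* if every curve in $G(z+10K)$ that starts at a point $x\in z+K$ and has weight at most $t$ stays in $x+K$. The probability of this event does not depend on $z$.

*Lemma 4:* There are absolute constants $\gamma\in(0,0.1)$ and $M=1000/\gamma$, and a constant $C_0=C_0(\kappa)$, with the following property. For every $r\ge1$, rule $F$, number $b_0\ge C_0r$ and integer $I\ge1$, there is a centered ellipse $K$ such that:

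1. its semi-axes lie between $b_0(0.9M)^{2I}$ and $b_0(1.1M)^{2I}$;
2. its area is at most $\pi b_0^2M^{4I}(1-\gamma/4)^I$;
3. for $t=\mu b_0M^{2I}/3$, a fixed location is $(K,t)$-good with probability tending to one as $I\to\infty$, uniformly in $r,F,b_0$.

If $F$ also commutes with rotations, $K$ can be taken to be a disc.

*Proof:* Put $\gamma=\theta^2$, where $\theta$ is a small absolute constant chosen below. We start from a disc and take $2I$ steps, each multiplying $t$ by $M$.

*Initial pair.* Let $K=B(0,b_0)$ and $t=\mu b_0/3$. Suppose $z$ is $b_0$-regular and $C_0$ is large. By (G2), links of $G(z+10K)$ meeting $z+3K$ have length at most $b_0/10$. A curve from $z+K$ that moves distance $b_0$ thus passes through two points of $\Pi\cap(z+2K)$ at distance at least $0.8b_0$. Its weight exceeds $t$. So $z$ is good, and by Lemma 1 the failure probability is arbitrarily small for large $C_0$.

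*Setting for one step.* Suppose $(K,t)$ has failure probability $f$. Let $b$ be the minor semi-axis of $K$. The next pair will be $(K',Mt)$, where
$$0.9MK\subseteq K'\subseteq1.1MK.$$
After $j$ steps, therefore, $b\ge2^jb_0$, and the ratio of the axes is at most $2^j\le b$.

Within a step, use linear coordinates in which $K$ is the unit disc. Distances $|xy|$, angles, rectangles and lattices refer to these coordinates. Call a link *short* if its original length is at most $b$. Its new length is then at most one.

Fix $z$ and put $U'=z+10K'$. Define two events.

- $E_0$: the region $z+11MK$ contains no empty disc of radius $b/4$ in the original metric.
- $E_1$: among the points of $z+\mathbb Z^2$ within distance $6M$ of $z$, any two that are not $(K,t)$-good are at distance at most 20.

An empty disc as in $E_0$ contains a square of a fixed grid of original side $b/6$. Hence $E_0$ fails with probability at most $g(b)=CM^2b\,e^{-b^2/36}$. Goodness events at distance more than 20 are independent, so $E_1$ fails with probability at most $(13M)^4f^2$.

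Assume both events. By (G2), all links of $G(U')$ meeting $z+8MK$ are short. There is a disc $Z$ of radius 21 such that every $x\in z+5MK$ outside its interior is within distance one of a good lattice point. By (G1), a curve in $G(U')$ from such an $x$ with weight at most $t$ stays in $x+K$.

Take a curve in $G(U')$ that lies in $z+5MK$ and has weight $\sigma t$. Its portions before the first visit to $Z$ and after the last can be cut into at most $\sigma+2$ pieces of weight at most $t$. Each piece moves distance at most one. Thus the ends $x,y$ of the curve satisfy
$$|xy|\le\sigma+44.\tag{3}$$
In particular, a curve from $z+K'$ of weight at most $Mt$ cannot leave $z+4MK$, so (3) applies to all its portions.

*Plain step.* Take $K'=(M+44)K$. By (3), the new failure probability satisfies
$$f'\le(13M)^4f^2+g(b).\tag{4}$$

*Saving step.* Put $a=4\theta M$. Consider the $12a\times a$ rectangle with center $w$ and long axis in direction $\phi$. Let $A(w,\phi)$ be the event that a curve of short links in $G(w+10aK)$ joins its two short sides within the rectangle. Its probability $q(\phi)$ does not depend on $w$. We claim that
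$$q(\phi)+q(\psi)\le3/2\tag{5}$$
whenever the lines with directions $\phi,\psi$ make an angle of at least $30^\circ$.

For each of the two directions, place two such rectangles, with centers displaced from the origin by $a$ on either side, perpendicular to that direction. Parallel rectangles are disjoint. The strips extending nonparallel rectangles intersect within distance $1.5a/\sin15^\circ<6a$ of the origin. So lengthwise crossings of nonparallel rectangles must meet.

If all four events occurred, the four crossings would therefore contain a simple closed curve. Their links lie within distance $6.2a+1$ of the origin, and so are deep in $W=8aK$. Each of the four ellipses $w+10aK$ contains $W$. Hence all these links belong to $F(W)$, which is a noncrossing forest. This is a contradiction. Thus $2q(\phi)+2q(\psi)\le3$, proving (5).

Choose $\phi_0$ with $q(\phi_0)>3/4$ if there is one, and arbitrarily otherwise. By (5), $q(\phi)\le3/4$ for all directions at least $30^\circ$ from $\phi_0$. Define $K'$ to have semi-axis $(1+0.6\gamma)M$ along $\phi_0$ and semi-axis $(1-\gamma)M$ perpendicular to it.

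Consider two points $x',y'$ of $z+\theta M\mathbb Z^2$ within distance $5M$ of $z$, whose direction $\phi$ is at least $30^\circ$ from $\phi_0$. Put $J=\lfloor1/(168\theta)\rfloor$. For $0\le j<J$, let $w_j$ lie on the ray $x'y'$ at distance $M/4+21aj$ from $x'$. The events $A(w_j,\phi)$ depend on disjoint ellipses and are independent. Let $E_2$ be the event that for no such pair $x',y'$ do all $J$ of them occur. Then
$$\Pr(E_2\text{ fails})\le(11/\theta)^4(3/4)^J.\tag{6}$$

Assume $E_0,E_1,E_2$. Take a curve in $G(U')$ from $x\in z+K'$ to $y$, of weight at most $Mt$. We show that $y-x\in K'$. This is clear if $|xy|\le(1-\gamma)M$, so suppose otherwise.

By (3), each point $p$ of the curve satisfies $|xp|+|py|\le M+88\le(1+\gamma)M$. The curve thus lies in an ellipse with foci $x,y$ and minor semi-axis at most
$$\tfrac M2\sqrt{(1+\gamma)^2-(1-\gamma)^2}=\theta M.$$
It therefore stays within $\theta M$ of the segment $xy$. Round $x,y$ to points $x',y'$ of $z+\theta M\mathbb Z^2$. The curve stays within $a/2$ of $x'y'$. For small $\theta$ it crosses all $J$ rectangles centered at the $w_j$, and by (G1) all the events $A(w_j,\phi)$ occur.

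By $E_2$, the direction of $x'y'$ is within $30^\circ$ of $\phi_0$. For small $\theta$, that of $xy$ is then within $35^\circ$. Also $|xy|\le(1+0.044\gamma)M$ by (3). Since $\sin^235^\circ<1/3$, the quadratic form defining $K'$ has value at $y-x$ at most
$$(1+0.044\gamma)^2\left(\frac{2/3}{(1+0.6\gamma)^2}+\frac{1/3}{(1-\gamma)^2}\right)\le1-0.04\gamma+O(\gamma^2)<1.$$
So $y-x\in K'$. The same holds for every initial portion of the curve, and hence $z$ is $(K',Mt)$-good. The new failure probability is at most the sum of the bounds (4) and (6).

If $F$ commutes with rotations and $K$ is a disc in the original metric, then $q$ is constant, and (5) gives $q\le3/4$. We can then include all directions in $E_2$ and take $K'=(1-\gamma)MK$.

*Iteration.* Put $f_*=(13M)^{-4}/4$. As $\theta\to0$, the bound (6) decays exponentially in $1/\theta$, while $f_*$ is a constant times $\theta^8$. Fix $\theta$ so that (6) is at most $f_*/4$. Then choose $C_0$ so that the initial failure probability is at most $f_*$, and $g(b)\le f_*/4$ for all $b\ge C_0$.

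Take $I$ saving steps. The failure probability stays at most $f_*$. Then take $I$ plain steps. In these, $f'\le f/4+g(b)$ with $b\ge2^I$, which proves assertion 3. One step of each kind multiplies the area by at most
$$M^4(1+0.6\gamma)(1-\gamma)(1+0.044\gamma)^2\le M^4(1-\gamma/4).$$
This proves assertion 2. Assertion 1 holds by construction. ■

*Theorem 5:* There is an absolute constant $\delta>0$ with the following property. Let $T$ be $r$-local, and suppose
$$m=\min\{k,\ n/(kr^2)\}\to\infty.$$
Then w.h.p. the pruned tree has ratio at least $m^\delta$. If the rules commute with rotations, the same holds with $m=n/(kr^2)$.

*Proof:* Let $I$ be the largest integer with $M^{2I}\le m^{1/4}$. Put
$$\Lambda=(1-\gamma/4)^{-I/4},\qquad b_0=h\Lambda M^{-2I}.$$
Then $\Lambda\ge cm^{2\delta}$ for an absolute $\delta>0$, and $b_0\ge rm^{1/4}\ge C_0r$ for large $n$. Apply Lemma 4 to the rule of each zone. It gives $t=\mu h\Lambda/3$ and an ellipse $K$ of area at most $\pi h^2\Lambda^{-2}=o(h^2)$.

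The diameter of $K$ is $o(\sqrt n)$. In the general case it is $O(2^Ih)=O(m^{1/4}h)$, and $m\le k$. In the rotation-invariant case $K$ is a disc of radius $o(h)$.

Tile the plane by unit squares in the coordinates in which $K$ is the unit disc. Declare a tile with center $z$ bad if $z$ is not $(K,t)$-good, or if $z+10K$ contains an empty disc of original radius $b/4$, where $b$ is the minor semi-axis of $K$. A tile is bad with probability $o(1)$.

Call a destination $x$ *useful* if, for the ellipse $K$ of its zone:

- $x+11K$ lies in the zone;
- the tile of $x$ is not bad;
- $x+4K$ contains neither $s$ nor another destination.

The first condition fails with probability $o(1)$ because the zones have total perimeter $O(\sqrt n)$. The second does so by the sampling remark. The third does so because $K$ has area $o(n/k)$ and diameter $o(\sqrt n)$. Thus w.h.p. at least $k/2$ destinations are useful.

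Let $x$ be useful, and let $z$ be the center of its tile. By (G2), links of $T$ meeting $x+2K$ have length at most $b$. They therefore belong to $G(z+10K)$. The tree path from $x$ to $s$ leaves $x+K$, so by goodness it has an initial portion of weight $t$ inside $x+K$. The links of this portion have distinct transmitters, all in $x+2K$, and these transmitters pay at least $t$ in total.

The sets $x+2K$ of different useful destinations are disjoint. The pruned tree thus has power at least $kt/2$, and by Lemma 2 its ratio is at least $c\Lambda\ge m^\delta$ for large $n$. ■

The minimum spanning tree has a single zone and a rule that commutes with rotations. This gives the following result, which includes unicasts.

*Corollary 6:* If $1\le k=o(n)$, then w.h.p. the ratio of P-MST is at least $(n/k)^\delta$.

The ranges of $k$ in Theorem 3 and Corollary 6 are exactly those in which the ratios diverge. P-SPT always has ratio at most $k$. For $k=\Omega(n)$, both ratios are bounded in probability. Indeed, both trees lie in the Gabriel graph, whose expected weight is $O(n)$. On the other hand, $\mathrm{opt}\ge\omega(T^*)/12$ by [19, Lemma 4] and [18]. The weight $\omega(T^*)$ is at least half the sum of the weights of the nearest-neighbor links of the destinations, and this sum is of order $n$ in probability.

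### C. Arbitrary Trees and P-BIP

The BIP tree depends on the order in which nodes are reached, and we do not know it to be local. The following weaker bound applies to every tree, but it chooses the destinations after the tree. It adapts to transmission power the line constructions behind lower bounds for on-line, universal and oblivious network design [4], [12], [15].

*Theorem 7:* W.h.p., for every spanning arborescence of $V$ rooted at $s$, some destination set gives the pruned tree a ratio of at least $c\log n$.

*Proof:* Put $L=\sqrt n$ and $R=\lceil L^{1/4}\rceil$. By Lemma 1, w.h.p. every integer point of $Q$ is $R'$-regular for every integer $R'\ge R$. In particular, $d(u,v)\ge\mu\|uv\|/2$ whenever $\|uv\|\ge R$.

Place an $N\times N$ grid of integer points with spacing $R$ in the middle of $Q$, where $N=\lfloor L/(2R)\rfloor$. Each row or column defines a destination set, namely the nodes nearest to its points. Nodes of adjacent grid points can be joined at weight $O(R)$. By (2), w.h.p. $s$ can be joined to the node of a fixed grid point at weight $O(L)$. All $2N$ sessions therefore have optimum $O(L)$.

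Consider the $\Omega(\log n)$ scales $\ell=10^jR\le\sqrt L$ with $j\ge1$. At each scale, all but $o(N^2)$ grid points $p$ have $s$ outside the square of side $2\ell$ centered at $p$. Follow the tree path from the node of $p$ toward $s$. Assign the pair $(p,\ell)$ to the row of $p$ if the path first leaves the square through a horizontal side, and to its column otherwise.

Some line, say a row, receives $\Omega(N\log n)$ pairs. At each scale, keep at least a fraction $R/(4\ell)$ of them, with their points at least $4\ell$ apart. The sum of $\ell$ over the kept pairs is $\Omega(L\log n)$.

For each kept pair, the pruned tree contains a curve in the square that crosses the band between distances $\ell/2$ and $\ell$ from the row, staying inside that band. The $\ell/10$-neighborhoods of these curves are pairwise disjoint. If all links of the curve have length at most $\ell/10$, the transmitters in its neighborhood pay $\Omega(\ell)$.

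Otherwise, charge $\ell$ to the transmitter $u$ of a longer link. If $u$ has transmission radius $R_u$, then $\ell<10R_u$ and $\|up\|\le21R_u$. So $u$ is charged $O(R_u)$ at each of $O(\log R_u)$ scales, which is $O(R_u^\kappa)$ in all. The power of the pruned tree is therefore $\Omega(L\log n)$. ■

## IV. NEAR-OPTIMAL ALGORITHMS

We first prove a lower bound that matches Lemma 2.

*Lemma 8:* If $k=o(n)$, then $\mathrm{opt}\ge\mu\,\mathrm{smt}(S)-o(kh)$.

*Proof:* For a node $v$, let $X_v$ be the least positive integer such that the integer point nearest to $v$ is $R$-regular for all integers $R\ge X_v$. Fix $\epsilon\in(0,1)$. Taking $R=X_v+\lceil\|uv\|\rceil$ shows that all nodes $u,v$ satisfy
$$(1-\epsilon)\mu\|uv\|\le d(u,v)+X_v+C_\epsilon.\tag{7}$$
By Lemma 1 and the Cauchy–Schwarz inequality, the sum of those $X_v$ that exceed $\sqrt h$ has expectation $O(n/h^2)=O(k)$. Hence the largest sum of $X_v$ over any $2k$ distinct nodes is $o(kh)$.

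Take an optimal arborescence whose leaves are destinations. At each nonleaf, mark one outgoing link. The marked links have total weight at most opt. Cutting them at the branching nodes gives at most $2k$ directed paths with distinct lower ends. Replace each path by the segment joining its ends. By (7), these segments have total length at most
$$\frac{\mathrm{opt}+o(kh)}{(1-\epsilon)\mu}.$$

Suppose a node $u$ of transmission radius $R_u$ has $j_u\ge1$ unmarked outgoing links. Replace them by a Euclidean minimum spanning tree of $u$ and those $j_u$ children. These points lie in $B(u,R_u)$, so the length of this tree is at most
$$CR_u\sqrt{j_u}\le C(\epsilon R_u^2+j_u/\epsilon)\le C(\epsilon R_u^\kappa+2j_u/\epsilon).$$
Since $\sum_uj_u\le k$, these trees have total length $O(\epsilon\,\mathrm{opt}+k/\epsilon)$.

Together with the segment $os$, the new segments form a connected set containing $S$. As $\mathrm{opt}=O(kh)$ w.h.p., we obtain
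$$\mu\,\mathrm{smt}(S)\le\mathrm{opt}+O(\epsilon kh)+o(kh)$$
for small $\epsilon$. Let $\epsilon\to0$. ■

*Theorem 9:* If $k=o(n)$, then in probability
$$\frac{\mathrm{opt}}{\mu\,\mathrm{smt}(S)}\to1,\qquad\frac{\omega(T^*)}{\mathrm{opt}}\to1.$$
If also $k\to\infty$, then $\mathrm{opt}/\sqrt{nk}\to\mu\beta$ in probability, where $\beta$ is the Steiner tree constant of the unit square.

*Proof:* The destinations are independent uniform points of $Q$. Each has another point of $S$ within distance $\epsilon h$ with probability at most $\pi\epsilon^2$. The length $\mathrm{smt}(S)$ is at least half the sum of the nearest-neighbor distances in $S$. Hence Markov's inequality gives
$$\Pr\big(\mathrm{smt}(S)<\epsilon kh/4\big)\le2\pi\epsilon^2.$$
An error of $o(kh)$ is therefore negligible compared with $\mathrm{smt}(S)$, and Lemmas 2 and 8 give the first two limits.

For $k$ independent uniform points in the unit square, the Steiner length divided by $\sqrt k$ converges to a constant $\beta>0$ [7], [17]. Scaling gives the last limit, since adding $o$ changes the length by at most $\sqrt{2n}$. ■

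*Corollary 10:* Let $k=o(n)$. For fixed $\rho$, orienting a $\rho$-approximate Steiner tree gives a routing of ratio at most $\rho+o(1)$. W.h.p. the ratios of SPF and MIPF are below $1.22$.

*Proof:* The power of an arborescence is at most its weight, so the first assertion follows from Theorem 9.

SPF and MIPF repeatedly attach a path to a new destination, choosing the least weight and the least increase in power, respectively. As in [19], both use power at most $d(T_H)$. For completeness, let $D_i$ be the part of $\{s\}\cup D$ reached before step $i$. That step increases the power by at most the $d$-distance from $D_i$ to the remaining destinations.

If this distance exceeds $x$, then $D_i$ is a union of components of the graph on $\{s\}\cup D$ that joins pairs at $d$-distance at most $x$. The sets $D_i$ are nonempty, proper and strictly increasing. So the number of such steps is at most the number of components minus one. Integrating over $x$ gives the bound $d(T_H)$.

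By Lemma 2 and Theorem 9, both ratios are at most $\mathrm{mst}(S)/\mathrm{smt}(S)+o(1)$. Chung and Graham [10] proved that $\mathrm{smt}(S)\ge0.824\,\mathrm{mst}(S)$ for every finite planar set, and $1/0.824<1.22$. ■

## V. SUMMARY

We have analyzed multicast routing in Poisson networks in a square, with $\kappa\ge2$ and uniformly random destinations. For $k=o(n)$, the minimum power is asymptotic to $\mu$ times the Euclidean Steiner length, and w.h.p. SPF and MIPF have ratio below $1.22$ while P-MST loses a power of $n/k$. If also $k\to\infty$, P-SPT loses a power of $\min\{k,n/k\}$. Every $r$-local tree loses a power of $\min\{k,n/(kr^2)\}$ when this quantity diverges.

The average-case question of [19] remains open for P-BIP. Theorem 7 shows that almost every network has a session on which its ratio is $\Omega(\log n)$, but we have not proved that the ratio diverges for uniformly random destinations. Our constant $\delta$ is also very small, so the results are asymptotic and do not predict ratios at practical sizes. The best value of $\delta$ is unknown, as is whether Theorem 5 holds for forests whose links may cross.
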